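# The Possible Values of RIC and ROC in Compressed Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine which sequences are the restricted isometry constants (RIC) of a real matrix. For $K\ge2$, a nondecreasing sequence of nonnegative numbers $\delta_1,\dots,\delta_K$ occurs if and only if**

$$\frac{\delta_t+\delta_1}{t-1}\ \ (t\ge2)\qquad\text{and}\qquad\frac{\delta_t+\min\{\delta_2,1\}}{t}\ \ (t\ge1)$$

**are both nonincreasing. We also give complete lists of inequalities for the asymmetric constants, and for the RIC together with the restricted orthogonality constants (ROC) when the latter are at most 1. The size of the matrix is free in these results. Every RIC sequence of length $K$ is attained with $\lfloor (K+1)^2/4\rfloor$ rows. In the worst case this number is optimal for odd $K$, and within one of optimal for even $K$.**

***Index Terms*—compressed sensing, restricted isometry constant, restricted orthogonality constant, sparse eigenvalue, inverse problem**

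## I. Introduction

Compressed sensing [9], [10] seeks a sparse vector $x\in\mathbb R^n$ from the data $y=\Phi x$, where $\Phi\in\mathbb R^{m\times n}$. The standard decoder is $l_1$ minimization, and its success is usually expressed through two families of numbers due to Candès and Tao [9].

Call a vector *$s$-sparse* if it has at most $s$ nonzero entries. Let $\alpha_s$ and $\beta_s$ be the minimum and the maximum of $\|\Phi x\|_2^2$ over $s$-sparse unit vectors. These *sparse eigenvalues* are equivalent to the asymmetric constants of [4]. The *restricted isometry constant* (RIC) is

$$\delta_s=\max\{1-\alpha_s,\ \beta_s-1\}. \tag{1}$$

The *restricted orthogonality constant* (ROC) $\theta_{i,j}$ is the least nonnegative number with

$$|\langle\Phi x,\Phi x'\rangle|\le\theta_{i,j}\|x\|_2\|x'\|_2 \tag{2}$$

whenever $x$ is $i$-sparse, $x'$ is $j$-sparse and their supports are disjoint.

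The sharp recovery conditions involving one RIC are known. All $k$-sparse vectors are recovered if $\delta_{tk}<\sqrt{1-1/t}$ with $t\ge4/3$ (Cai and Zhang [8]), and Zhang and Li [13] settled the range $t<4/3$. Many arguments, however, involve several orders at once. Zhou, Kong and Xiu [14] assume a bound on $\delta_{k+ak}$, for instance $\delta_{2k}<0.5746$. The proof of their Lemma III.1 also takes for granted that $\delta_{8ak}\le1$. Their exact recovery conclusion is now covered by [8], but this step raises a question of independent interest:

*What do the constants of some orders imply about the others? That is, which lists of numbers are the RIC and ROC of one matrix?*

Several necessary conditions are known, and they are collected in Table I. In the opposite direction, Blanchard, Cartis and Tanner [3] constructed matrices whose RIC of different orders lie in a narrow range. We are not aware of an earlier characterization. Our main result gives one. Throughout, $K\ge2$ and $\Phi$ has at least $K$ columns.

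**Theorem I.1.** *Let $\delta_1,\dots,\delta_K\ge0$ and $c=\min\{\delta_2,1\}$.*

*(a) These numbers are the RIC of a real matrix if and only if, for $1\le s<t\le K$,*

$$\delta_s\le\delta_t, \tag{3}$$

$$(s-1)(\delta_t+\delta_1)\le(t-1)(\delta_s+\delta_1), \tag{4}$$

$$s(\delta_t+c)\le t(\delta_s+c). \tag{5}$$

*(b) Let also $\theta_{i,j}=\theta_{j,i}\in[0,1]$ be given for $i,j\ge1$, $i+j\le K$. The two families are the RIC and ROC of one real matrix if and only if (3)–(5) hold and, for all indices in range,*

$$\theta_{i,j}\le\delta_{i+j},\qquad \theta_{i,j}\le\theta_{i,j'}\le\sqrt{j'/j}\;\theta_{i,j}\quad(j\le j'), \tag{6}$$

$$\delta_{i+j}\le\delta_s+\frac{i+j-s}{\sqrt{ij}}\,\theta_{i,j}\quad(1\le s<i+j). \tag{7}$$

*The necessity of (6) and (7) does not require $\theta_{i,j}\le1$.*

In the usual range $\delta_K\le1$, the restriction $\theta_{i,j}\le1$ is automatic. The possible values then form a convex polytope, and every inequality among these constants that is valid for all such matrices follows from (3)–(7).

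| Earlier inequality | Source | Relation to Theorem I.1 |
|---|---|---|
| $\theta_{i,j}\le\delta_{i+j}$ | [9] | part of (6) |
| $\theta_{i,j'}\le\sqrt{j'/j}\,\theta_{i,j}$ | [6] | part of (6) |
| $\delta_t\le\frac{t-1}{s-1}\delta_s$ for unit columns | [12] | (4) with $\delta_1=0$ |
| $\delta_{rs}\le(2r-1)\delta_s$, $s\ge2$ | [7] | (5) weakened by $c\le\delta_s$ |
| $\delta_{i+j}\le\frac{i\delta_i+j\delta_j+2\sqrt{ij}\,\theta_{i,j}}{i+j}$ | [11, Ch. 6] | an average of the cases $s=i$ and $s=j$ of (7) |

TABLE I. Known inequalities for RIC and ROC.

For example, let $2\le s<t$ and $0\le d\le1$. Given $\delta_s=d$, the possible values of $\delta_t$ are exactly those in $[d,(2t/s-1)d]$. Indeed, (3) and (5) exclude all others, and a value $b$ in this interval is attained by the admissible sequence

$$\delta_u=d\quad(u\le s),\qquad \delta_u=\min\{b,(2u/s-1)d\}\quad(u>s). \tag{8}$$

Thus $\delta_{2k}\le d$ implies $\delta_{8k}\le1$ precisely when $d\le1/7$.

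The asymmetric problem can be solved as well. We call $(\alpha_s,\beta_s,\theta_{i,j})_{s\le K,\ i+j\le K}$ the *profile* of $\Phi$.

**Theorem I.2.** *(a) Numbers $0\le\alpha_K\le\dots\le\alpha_1\le\beta_1\le\dots\le\beta_K$ are the sparse eigenvalues of a real matrix if and only if the four sequences*

$$\frac{\beta_t-\alpha_1}{t-1},\ \ \frac{\beta_1-\alpha_t}{t-1}\quad(2\le t\le K),\qquad \frac{\beta_t-\alpha_2}{t},\ \ \frac{\beta_2-\alpha_t}{t}\quad(1\le t\le K)$$

*are nonincreasing.*

*(b) The profiles of all real matrices form a convex cone. It is a projection of the solution set of $O(K^6)$ linear matrix inequalities of size at most four, and it is not polyhedral for $K\ge3$.*

Finally, we determine how many measurements it takes to attain a prescribed sequence.

**Theorem I.3.** *(a) Every sequence satisfying (3)–(5) is attained by a square matrix of size $\lfloor(K+1)^2/4\rfloor$. Some such sequence with $\delta_K<1$ needs this many rows if $K$ is odd, and at least this many minus one if $K$ is even, whatever the number of columns.*

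*(b) If $4$ divides $K$, some such sequence with all terms in $[1/4,1/2]$ needs at least $3K^2/16$ rows.*

*(c) Suppose (3)–(5) hold and $\delta_K\le1$. If $\delta_2>0$, the sequence is attained for every $n\ge(K+1)^2/4$ with*
$$m\le(K+1)^2/4+C\delta_2^{-2}K\ln(en/K).$$
*If $0<\varepsilon\le1$, it is attained up to an error $\varepsilon$ in each term for every $n\ge K/\varepsilon$ with $m\le C\varepsilon^{-2}K\ln(en/K)$. Here $C$ is an absolute constant.*

The proofs rest on averaging over subsets of a support. This device has been used for RIC before, for example in [12], [13]. Matrices with constant off-diagonal entries are familiar extremal examples [6], [7]. They play the same role for matrices with positive semidefinite principal submatrices [5]. The additional point here is that, once 2-sparse differences are also averaged, one such matrix respects the bounds of all orders simultaneously.

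Section II establishes the key inequalities and a case of equality. Section III proves the three theorems, and Section IV contains concluding remarks.

## II. Key Inequalities

For any real symmetric matrix $H$, define $\alpha_s(H)$, $\beta_s(H)$ and $\theta_{i,j}(H)$ as above, with $x^THx'$ in place of $\langle\Phi x,\Phi x'\rangle$. Write $H_{ST}$ for a submatrix and $\|\cdot\|$ for the spectral norm, and put

$$\|H\|_{(s)}=\max_{|S|\le s}\|H_{SS}\|.$$

With $G=\Phi^T\Phi$, we have $\delta_s=\|G-I\|_{(s)}$ and $\theta_{i,j}=\theta_{i,j}(G-I)$. Every positive semidefinite matrix is such a $G$, with $\Phi$ square.

Submatrices of a direct sum are direct sums of submatrices. Hence, for a direct sum, $\alpha_s$ is the minimum over the summands, while $\beta_s$, $\theta_{i,j}$ and $\|\cdot\|_{(s)}$ are the maxima.

Call a symmetric matrix *flat* with respect to a partition of its indices into classes if it is invariant under permutations within each class.

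**Proposition II.1 (Flattening).** *Let $H$ be symmetric. Let $A_1,\dots,A_q$ be disjoint index sets of sizes $n_1,\dots,n_q$, and let $x_a$ be a unit vector supported in $A_a$. Put*

$$d_a=\sum_{l\in A_a}H_{ll}\,x_a(l)^2,\qquad \lambda_a=\frac{x_a^THx_a-d_a}{n_a-1},$$

*with $\lambda_a=0$ if $n_a=1$. Let $M$ be the flat matrix on $\bigcup_aA_a$ with diagonal entries $d_a$ and off-diagonal entries $\lambda_a$ within $A_a$, and entries $x_a^THx_b/\sqrt{n_an_b}$ between distinct classes $A_a$ and $A_b$. Then, for all orders,*

$$\alpha_s(H)\le\alpha_s(M),\qquad\beta_s(M)\le\beta_s(H),\qquad\theta_{i,j}(M)\le\theta_{i,j}(H).$$

**Proof.** Let $\pi$ be a uniformly random permutation preserving each class. For $S\subseteq\bigcup_aA_a$, put $S_a=S\cap A_a$ and $s_a=|S_a|$. Let $V_S$ be the space of vectors supported in $S$ and constant on each $S_a$. To each $f\in V_S$ we attach a random vector supported in $\pi(S)$:

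$$f=\sum_{a:\,s_a>0}u_a\frac{\mathbf 1_{S_a}}{\sqrt{s_a}},\qquad X_f=\sum_{a:\,s_a>0}u_a\sqrt{\frac{n_a}{s_a}}\,(x_a)_{\pi(S_a)}.$$

Here $(x)_U$ agrees with $x$ on $U$ and vanishes elsewhere. Let $T$ be disjoint from $S$, let $g\in V_T$, and define $X_g$ with the same $\pi$. We claim that

$$\mathbb E\|X_f\|_2^2=\|f\|_2^2,\qquad \mathbb E\,X_f^THX_f=f^TMf,\qquad \mathbb E\,X_f^THX_g=f^TMg. \tag{9}$$

An index of $A_a$ lies in $\pi(S_a)$ with probability $s_a/n_a$, which gives the first identity. Two distinct indices both lie there with probability $s_a(s_a-1)/(n_a(n_a-1))$. So the coefficient of $u_a^2$ on each side of the second identity is $d_a+(s_a-1)\lambda_a$.

An ordered pair of distinct indices of $A_a$ lies in $\pi(S_a)\times\pi(T_a)$ with probability $s_at_a/(n_a(n_a-1))$, where $t_a=|T_a|$. So the term within $A_a$ has coefficient $\sqrt{s_at_a}\,\lambda_a$ on each side of the third identity. The terms between different classes agree because the classes are permuted independently. This proves (9).

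By (9) and the Cauchy–Schwarz inequality,

$$|f^TMg|\le\theta_{|S|,|T|}(H)\,\|f\|_2\|g\|_2 .$$

The matrix $M_{ST}$ is constant on each $S_a\times T_b$, so its norm is attained on $V_S\times V_T$. This proves the assertion on $\theta_{i,j}$.

The space $V_S$ is invariant under $M_{SS}$. By (9), the eigenvalues on it lie in $[\alpha_{|S|}(H),\beta_{|S|}(H)]$. The remaining eigenvalues are the numbers $d_a-\lambda_a$ with $s_a\ge2$.

To bound these, take $z_{ij}=x_a(i)e_i-x_a(j)e_j$ for $i<j$ in $A_a$, where $e_i$ are the coordinate vectors. Expanding gives

$$\sum_{i<j}\|z_{ij}\|_2^2=n_a-1,\qquad\sum_{i<j}z_{ij}^THz_{ij}=(n_a-1)(d_a-\lambda_a). \tag{10}$$

Each $z_{ij}$ is 2-sparse, so $\alpha_2(H)\le d_a-\lambda_a\le\beta_2(H)$. Since $|S|\ge2$ in this case, the proof is complete. □

Let $J$ denote an all-ones matrix. A flat $t\times t$ matrix with one class has the form

$$Q(t,D,\lambda)=\lambda J+(D-t\lambda)I.$$

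Its principal $s\times s$ submatrices have the eigenvalues

$$D-(t-s)\lambda\qquad\text{and, if } s\ge2,\qquad D-t\lambda. \tag{11}$$

Its $i\times j$ submatrices on disjoint index sets have norm $|\lambda|\sqrt{ij}$. Flattening $H$ along one unit vector $x$, on a set of size $t$, produces $Q(t,x^THx,\lambda)$.

**Lemma II.2.** *Let $H$ be symmetric of size at least $t\ge2$. Let $x$ be a $t$-sparse unit vector with $x^THx=\beta_t(H)=:D$, and let $Q(t,D,\lambda)$ be its flattening. For $1\le s<t$ and $i+j=t$,*

$$\frac{D-\beta_s(H)}{t-s}\le\lambda\le\min\left\{\frac{D-\alpha_1(H)}{t-1},\ \frac{D-\alpha_2(H)}{t},\ \frac{\theta_{i,j}(H)}{\sqrt{ij}}\right\}.$$

**Proof.** Proposition II.1 and (11) give $D-(t-s)\lambda\le\beta_s(H)$, $\ D-(t-1)\lambda\ge\alpha_1(H)$, $\ D-t\lambda\ge\alpha_2(H)$ and $\lambda\sqrt{ij}\le\theta_{i,j}(H)$. □

To apply this to the RIC, choose the sign in $E=\pm(G-I)$ so that $\beta_t(E)=\delta_t$. Then $\beta_s(E)\le\delta_s$ and $\alpha_s(E)\ge-\delta_s$. Moreover, $\alpha_2(E)\ge-c$. For the plus sign this holds because $E\succeq-I$. For the minus sign it holds because then $\delta_2\le\delta_t\le1$. Therefore

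$$\frac{\delta_t-\delta_s}{t-s}\le\lambda\le\min\left\{\frac{\delta_t+\delta_1}{t-1},\ \frac{\delta_t+c}{t},\ \frac{\theta_{i,j}}{\sqrt{ij}}\right\}\qquad(s<t=i+j). \tag{12}$$

We shall use the elementary equivalence

$$\frac{D-D'}{t-s}\le\frac{D+p}{t-r}\iff(s-r)(D+p)\le(t-r)(D'+p), \tag{13}$$

valid for $r\in\{0,1\}$ and $1\le s<t$.

The last lemma of this section shows that equality in (5) determines a submatrix of $G$.

**Lemma II.3.** *Suppose the RIC of $\Phi$ satisfy $0<c=\delta_2\le1$ and, for some $t\ge3$,*

$$\frac{\delta_t+c}{t}=\frac{\delta_{t-1}+c}{t-1}=:\ell.$$

*Then, for one of the matrices $E=\pm(G-I)$, there are a set $T$ of size $t$ and a vector $\sigma\in\{\pm1\}^T$ with $E_{TT}=\ell\sigma\sigma^T-cI$.*

**Proof.** Take $E$, $x$ and $\lambda$ as in (12). Since $\delta_t-\delta_{t-1}=\ell>0$, the support $T$ of $x$ has exactly $t$ elements. Since $x$ is a maximizer, $E_{TT}x=\delta_tx$. Also, (12) with $s=t-1$ forces $\lambda=\ell$.

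Put $B=E+cI$. Its principal $2\times2$ submatrices are positive semidefinite, and (10) gives

$$\sum_{i<j}z_{ij}^TBz_{ij}=(t-1)(\delta_t-t\ell+c)=0.$$

So each $z_{ij}$ lies in the kernel of the corresponding $2\times2$ submatrix. That is, $B_{ii}x_i=B_{ij}x_j$ for $i,j\in T$. By symmetry, $B_{ij}x_ix_j$ has one value $\kappa$ for all $i,j\in T$.

The equation $B_{TT}x=t\ell x$ now reads $t\kappa/x_i=t\ell x_i$. Hence $x_i^2=\kappa/\ell$ for all $i\in T$, and $B_{ij}=\ell\operatorname{sign}(x_ix_j)$. □

## III. Proof of the Main Results

**Proof of Theorem I.1.** We first prove necessity. Inequality (3) and the monotonicity in (6) are immediate, and $\theta_{i,j}\le\delta_{i+j}$ holds because passing to a submatrix does not increase the norm. Inequalities (4), (5) and (7) follow from (12) and (13).

For the rest of (6), flatten $G$ along a pair of unit vectors attaining $\theta_{i,j'}$, with classes of sizes $i$ and $j'$. The entries between the classes equal $\theta_{i,j'}/\sqrt{ij'}$. An $i\times j$ block of them has norm $\sqrt{j/j'}\,\theta_{i,j'}$, and this is at most $\theta_{i,j}$ by Proposition II.1.

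For sufficiency, we attain each prescribed constant by a block $E\succeq-I$ that exceeds none of the others. Then $G=I+\bigoplus E$ has exactly the prescribed constants.

*Blocks for the RIC.* Let $E_t=Q(t,\delta_t,\lambda_t)$ for $1\le t\le K$. In part (a), take

$$\lambda_t=\min\left\{\frac{\delta_t+\delta_1}{t-1},\ \frac{\delta_t+c}{t}\right\}\ge0, \tag{14}$$

omitting the first term if $t=1$. In part (b), include in the minimum all the numbers $\theta_{i,j}/\sqrt{ij}$ with $i+j=t$. By (4), (5) and (13), together with (7) in part (b),

$$-c\le\delta_t-t\lambda_t\le\delta_t-(t-s)\lambda_t\le\delta_s\quad(1\le s\le t),\qquad \delta_t-(t-1)\lambda_t\ge-\delta_1.$$

In view of (11) and (3), we have $E_t\succeq-I$ and $\|E_t\|_{(s)}\le\delta_s$ for all $s\le K$, with equality at $s=t$. This proves (a).

In part (b), (6) and symmetry say that $\theta_{i,j}$ is nondecreasing and $\theta_{i,j}/\sqrt{ij}$ is nonincreasing in each index. Hence $\lambda_t\sqrt{ij}\le\theta_{i,j}$ whenever $i+j\le t$. It follows that $\theta_{i,j}(E_t)\le\theta_{i,j}$ whenever $i+j\le K$.

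*Blocks for the ROC.* For $a+b\le K$, take classes $A$ and $B$ of sizes $a$ and $b$, and put

$$E_{a,b}=\frac{\theta_{a,b}}{\sqrt{ab}}\begin{pmatrix}0&J\\J^T&0\end{pmatrix}.$$

Its norm is $\theta_{a,b}\le1$, so $E_{a,b}\succeq-I$. An $i\times j$ block between the classes has norm $\theta_{a,b}\sqrt{ij/(ab)}\le\theta_{i,j}$.

A principal submatrix meeting the classes in $i,j\ge1$ indices has this same norm, which is at most $\delta_{i+j}$ by (6). One contained in a single class is zero. For disjoint $S$ and $T$, the submatrix on $S\times T$ is, after reordering, the direct sum of the blocks on $(S\cap A)\times(T\cap B)$ and $(S\cap B)\times(T\cap A)$. Its norm is therefore at most $\theta_{|S|,|T|}$. Equality holds for $S=A$ and $T=B$, which proves (b). □

For Theorem I.2 we need two definitions. Call an array $P=(\alpha_s,\beta_s,\theta_{i,j})$ *ordered* if $0\le\alpha_K\le\dots\le\alpha_1\le\beta_1\le\dots\le\beta_K$ and $\theta_{i,j}$ is nonnegative, symmetric and nondecreasing in each index. Say that a symmetric matrix $M$ of size at most $K$ *obeys* $P$ if

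$$\alpha_{|S|}I\preceq M_{SS}\preceq\beta_{|S|}I,\qquad\|M_{ST}\|\le\theta_{|S|,|T|} \tag{15}$$

for every nonempty $S$ and every nonempty $T$ disjoint from $S$.

**Lemma III.1.** *An array $P$ is a profile if and only if it is ordered and the following hold.*

*(i) For each $t\le K$ and each $D\in\{\alpha_t,\beta_t\}$, some $Q(t,D,\lambda)$ obeys $P$.*

*(ii) For each $i+j\le K$, some flat matrix with two classes of sizes $i$ and $j$, and entries $\theta_{i,j}/\sqrt{ij}$ between the classes, obeys $P$.*

**Proof.** For necessity, apply Proposition II.1 to $G$ and to the vectors attaining each constant. Conversely, the matrices in (i) and (ii) are positive semidefinite by (15). Each attains one entry of $P$ and violates none of the bounds, so their direct sum has profile $P$. □

**Proof of Theorem I.2.** (a) Necessity follows from (13) and Lemma II.2, applied to $G$ and to $-G$. For sufficiency, put, for $t\ge2$,

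$$\lambda_t^+=\min\left\{\frac{\beta_t-\alpha_1}{t-1},\frac{\beta_t-\alpha_2}{t}\right\},\qquad \lambda_t^-=\min\left\{\frac{\beta_1-\alpha_t}{t-1},\frac{\beta_2-\alpha_t}{t}\right\}.$$

By (13) and the hypothesis,

$$\alpha_2\le\beta_t-t\lambda_t^+\le\beta_t-(t-s)\lambda_t^+\le\beta_s\quad(1\le s\le t),\qquad\beta_t-(t-1)\lambda_t^+\ge\alpha_1 .$$

By (11), the principal $s\times s$ submatrices of $Q(t,\beta_t,\lambda_t^+)$ have their spectra in $[\alpha_s,\beta_s]$. Reversing signs gives the same conclusion for $Q(t,\alpha_t,-\lambda_t^-)$. Take $G$ to be the direct sum of all these matrices and the two scalars $\alpha_1,\beta_1$.

(b) The conditions of Lemma III.1 are homogeneous and jointly convex in $P$ and the entries of the flat matrices. So the profiles form a convex cone.

There are $O(K^2)$ flat matrices. For each of them, (15) depends only on the sizes of the intersections of $S$ and $T$ with at most two classes, which gives $O(K^4)$ cases. As in the proof of Proposition II.1, each case reduces to scalar bounds and to bounds on compressions of size at most $2\times2$. A norm bound on such a compression is a linear matrix inequality of size at most four.

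Now let $K\ge3$, and consider the slice $\alpha_1=\beta_1=1$. Put $u=1-\alpha_3$ and $v=\beta_3-1$. For $|S|=3$, the matrix $E=G_{SS}-I$ has zero diagonal and satisfies $(vI-E)(E+uI)\succeq0$. The diagonal entries of this product give

$$\theta_{1,2}^2\le uv,$$

an instance of the Bhatia–Davis inequality [2].

Equality is attained whenever $0<u\le1$ and $u/2\le v\le2u$. Take the symmetric $3\times3$ matrix $E$ with zero diagonal, $E_{12}=E_{13}=\sqrt{uv/2}$ and $E_{23}=v-u$. Its eigenvalues are $v$, $-u$ and $u-v\in[-u,v]$. So the largest possible $\theta_{1,2}$ is not a piecewise linear function of $(u,v)$, and the cone is not polyhedral. □

**Proof of Theorem I.3.** There are three steps: the upper bound in (a), the lower bounds, and part (c).

*Step 1.* We attain both $\delta_{t-1}$ and $\delta_t$ with one block of size $t\ge2$. Let $\lambda=\lambda_{t-1}$ be given by (14), and let

$$F=Q(t,\delta_{t-1}+\lambda,\lambda).$$

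All its principal submatrices of size $t-1$ equal $E_{t-1}$. Its least eigenvalue is $\delta_{t-1}-(t-1)\lambda\ge-c$. By (4) and (5) with $s=t-1$, we have $\|F\|\ge\delta_{t-1}+\lambda\ge\delta_t$.

For $\mu\in[0,1]$, obtain $F_\mu$ by multiplying the off-diagonal entries in the last row and column of $F$ by $\mu$. This is a convex combination of $F$ and its conjugate by $\operatorname{diag}(1,\dots,1,-1)$. Hence $F_\mu\succeq-I$ and $\|F_\mu\|_{(s)}\le\delta_s$ for $s<t$. Equality holds at $s=t-1$, because $F_\mu$ contains $E_{t-1}$.

Since $\|F_0\|=\delta_{t-1}\le\delta_t\le\|F_1\|$, some $\mu$ gives $\|F_\mu\|=\delta_t$. Take these blocks for $t=K,K-2,\dots$, ending with $E_1$ if $K$ is odd. Their total size is $\lfloor(K+1)^2/4\rfloor$.

*Step 2.* Fix $c\in(0,1)$ and a set $\mathcal T\subseteq\{3,\dots,K\}$ with no two consecutive elements. Put $\delta_1=\delta_2=c$ and, for $t\ge3$,

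$$\delta_t+c=\begin{cases}\dfrac{t}{t-1}(\delta_{t-1}+c),&t\in\mathcal T,\\[2mm] \delta_{t-1}+c,&t\notin\mathcal T.\end{cases}$$

The sequence $\ell_t=(\delta_t+c)/t$ is nonincreasing, so (3) and (5) hold. Since $(\delta_t+\delta_1)/(t-1)=\ell_t\,t/(t-1)$, so does (4). The values $\ell_t$ with $t\in\mathcal T$ are distinct and lie in $(0,c]$.

Let $\Phi$ be any matrix with these RIC. For each $t\in\mathcal T$, Lemma II.3 gives a set $T_t$ of size $t$ on which

$$|G_{ii}-1|=c-\ell_t<c.$$

These sets are therefore pairwise disjoint. Since $\delta_1=c$, some index $i_0$ has $|G_{i_0i_0}-1|=c$, and it lies in none of them.

For (a), choose $c=K^{-2}$ and $\mathcal T=\{3\le t\le K:\ t\equiv K \pmod 2\}$. Then $\delta_K\le(K-1)c<1$. The set $U=\{i_0\}\cup\bigcup_tT_t$ has $1+\sum_{t\in\mathcal T}t$ elements. This number is $(K+1)^2/4$ for odd $K$ and $\lfloor(K+1)^2/4\rfloor-1$ for even $K$. Every entry of $G-I$ has absolute value at most $\delta_2=c$, so $\|G_{UU}-I\|\le|U|c<1$. Thus $G_{UU}$ is nonsingular and $m\ge|U|$.

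For (b), let $K=4p$, $c=1/4$ and $\mathcal T=\{2p+2,2p+4,\dots,4p\}$. From $(t/(t-1))^2\le t/(t-2)$ we get $\delta_K+c\le2\sqrt2\,c$. So all terms lie in $[1/4,1/2]$. Note also that $\delta_3=c$.

Fix $t\in\mathcal T$, with $E$ and $\sigma$ as in Lemma II.3. For distinct $i,j\in T_t$, the vector $z=\sigma_ie_i-\sigma_je_j$ satisfies $z^T(E+cI)z=0$. Every principal $3\times3$ submatrix of $E+cI$ is positive semidefinite. Applying this to $\{i,j,l\}$ for each $l$ shows that $(E+cI)z=0$ in all coordinates.

Hence $z$ is an eigenvector of $G$ with eigenvalue $1\mp c\ne0$, and it lies in the range of $G$. These vectors span a space of dimension $t-1$ supported in $T_t$. Since the sets $T_t$ are disjoint,

$$m\ge\operatorname{rank}G\ge\sum_{t\in\mathcal T}(t-1)=3p^2=3K^2/16 .$$

*Step 3.* We use a standard consequence of the theory of random sign matrices ([1], [11, Ch. 9]). For $0<\eta\le1$ and $n\ge K$, there is a matrix $\Psi$ with $n$ unit columns, at most $C_0\eta^{-2}K\ln(en/K)$ rows, and RIC of order $K$ at most $\eta$. Here $C_0$ is absolute.

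For the exact statement in (c), let $\eta=\delta_2$. Form the direct sum of the matrix from Step 1 with enough columns of $\Psi$ to reach $n$ columns. The RIC of $\Psi$ of order one is zero, so none of the first $K$ constants changes.

For the approximate statement, take for each integer $1\le l\le\delta_K/\varepsilon$ the block $E_t$ of the first order $t$ with $\delta_t\ge l\varepsilon$. These blocks have total size at most $K/\varepsilon$. They give a constant of order $s$ in $[\delta_s-\varepsilon,\delta_s]$ for every $s\le K$. Complete the matrix with columns of $\Psi$ as before, now with $\eta=\varepsilon$. □

## IV. Conclusion

We have described all RIC sequences of real matrices, all pairs of sparse eigenvalue sequences, and their joint range with the ROC. The question whether one condition on these constants implies another is thereby reduced to a question about an explicit finite system of inequalities.

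For instance, none of the sharp conditions of [8] is redundant. The function $b(t)=\sqrt{1-1/t}$ is increasing and concave, and $tb'(t)\le\frac32b(t)$ for $t\ge4/3$. Hence $b(rt)<(2r-1)b(t)$ for $r>1$. Given an integer $s\in[4k/3,K]$, take the sequence (8) without its upper cap and with $d$ slightly below $b(s/k)$. The resulting matrix satisfies $\delta_u<b(u/k)$ at $u=s$ and at no other order $u\in[4k/3,K]$.

Two questions remain open. We have not characterized the sequences attainable at one prescribed size $m\times n$. By Theorem I.3, further constraints must appear when $m<\lfloor(K+1)^2/4\rfloor-1$. Also, when $n$ is free, about $K/\varepsilon$ rows suffice to approximate any RIC sequence with $\delta_K\le1$ to within $\varepsilon$, and we do not know the optimal dependence on $\varepsilon$.

## References

[1] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, A simple proof of the restricted isometry property for random matrices, *Constr. Approx.*, vol. 28, pp. 253-263, 2008.

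[2] R. Bhatia and C. Davis, A better bound on the variance, *Amer. Math. Monthly*, vol. 107, pp. 353-357, 2000.

[3] J.D. Blanchard, C. Cartis, and J. Tanner, Decay properties of restricted isometry constants, *IEEE Signal Process. Lett.*, vol. 16, pp. 572-575, 2009.

[4] J.D. Blanchard, C. Cartis, and J. Tanner, Compressed sensing: How sharp is the restricted isometry property?, *SIAM Rev.*, vol. 53, pp. 105-125, 2011.

[5] G. Blekherman, S.S. Dey, K. Shu, and S. Sun, Hyperbolic relaxation of $k$-locally positive semidefinite matrices, *SIAM J. Optim.*, vol. 32, pp. 470-490, 2022.

[6] T. Cai, L. Wang, and G. Xu, New bounds for restricted isometry constants, *IEEE Trans. Inf. Theory*, vol. 56, pp. 4388-4394, 2010.

[7] T. Cai and A. Zhang, Sharp RIP bound for sparse signal and low-rank matrix recovery, *Appl. Comput. Harmon. Anal.*, vol. 35, pp. 74-93, 2013.

[8] T. Cai and A. Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices, *IEEE Trans. Inf. Theory*, vol. 60, pp. 122-132, 2014.

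[9] E.J. Candès and T. Tao, Decoding by linear programming, *IEEE Trans. Inf. Theory*, vol. 51, pp. 4203-4215, 2005.

[10] D.L. Donoho, Compressed sensing, *IEEE Trans. Inf. Theory*, vol. 52, pp. 1289-1306, 2006.

[11] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[12] P. Koiran and A. Zouzias, On the certification of the restricted isometry property, arXiv:1103.4984, 2011.

[13] R. Zhang and S. Li, A proof of conjecture on restricted isometry property constants $\delta_{tk}$ $(0<t<4/3)$, *IEEE Trans. Inf. Theory*, vol. 64, pp. 1699-1705, 2018.

[14] S. Zhou, L. Kong, and N. Xiu, Improved bounds for RIC in compressed sensing, preprint, Optimization Online, 2012.
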